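\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Dynamical systems method of optimal accuracy and minimal duration
for linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnote{key words: ill-posed problems, dynamical systems method (DSM),
unbounded operators, optimal recovery, entire functions, Krylov methods}
A convergent and stable version of the Dynamical Systems Method (DSM) is
constructed for solvable equations $Au=f$ with a closed, densely defined
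operator in a Hilbert space. Suppose that the solution is $A^*z$,
$\|z\|\le\rho$, and the noise level is $\delta$, with $\rho$ and $\delta$ known.
Then the method reaches the best possible worst-case error $\sqrt{\rho\delta}$
at time $K\sqrt{\rho/\delta}$, where $K=\Gamma(1/4)^2/(4\sqrt\pi)$.
On the class of all selfadjoint operators, unbounded ones included, no method
that uses only the evolution $e^{isA}f_\delta$, $|s|\le\tau$, of the noisy data
does so sooner, and the least worst-case error is found explicitly for every
$\tau$. For H\"older source conditions of other orders, an optimal DSM and a
finite threshold time are shown to exist. For bounded operators and solutions
$A^*z$, the exact number of Krylov iterations needed for the worst-case error
$\sqrt{\rho\delta}$ is found.
\end{abstract}

\section{Introduction}

We study a solvable equation
\begin{equation}\label{eq}
Au=f,
\end{equation}
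where $A$ is a closed, densely defined linear operator in a complex, separable,
infinite-dimensional Hilbert space $H$. The operator need not have a bounded
inverse. By $y$ we denote the solution orthogonal to the null space $N$ of $A$.
Instead of $f$ one is given $f_\delta$ with $\|f_\delta-f\|\le\delta$.

The Dynamical Systems Method (DSM) approximates $y$ by the solution of a Cauchy
problem at a suitable time. For $A=A^*$, Ramm \cite{R} proposed the problem
\begin{equation}\label{ramm}
\dot u=i(A+ia)u-if,\qquad u(0)=0,\qquad a>0 .
\end{equation}
He proved that $\lim_{a\to0}\lim_{t\to\infty}u(t)=y$, and that with noisy data
suitable choices of $a(\delta)$ and $t_\delta$ give convergence to $y$ as
$\delta\to0$ \cite[Theorems 1 and 2]{R}. If $y=Az$, his estimate of the error is
$O(\delta^{1/2})$ at time $\delta^{-\gamma}$, for any $\gamma>1/2$
\cite[Remark 2]{R}. He also allowed $a$ to depend on $t$. Convergence under
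weaker assumptions on $a(t)$, and for monotone operators, is proved in
\cite{CPS,BN}.

The accuracy of a method is usually measured on a source set. For
$\nu,\rho,\delta>0$ let $\cC_\nu$ be the class of triples $(A,y,f_\delta)$ with
\[
A=A^*,\qquad y=|A|^\nu z\in D(A),\qquad \|z\|\le\rho,\qquad
\|Ay-f_\delta\|\le\delta .
\]
For $\nu=1$ one may equivalently write $y=Az$. Even a method that knows $A$
completely has worst-case error on $\cC_\nu$ at least
\[
\omega_\nu=\rho^{1/(\nu+1)}\delta^{\nu/(\nu+1)} .
\]
To see this, take $A=(\delta/\rho)^{1/(\nu+1)}I$, $f_\delta=0$ and the two
solutions $\pm y$ with $\|y\|=\omega_\nu$.

Two groups of earlier results are closest to ours. The first concerns the exact
bound $\omega_\nu$. For certain $\nu$, including $\nu=1$, it is attained by
variational regularization and by the gradient flow \cite{MM,V,T}. The former
requires a resolvent, and the latter, for $\nu=1$, a time of order $\rho/\delta$.
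The second group concerns speed. Second order flows \cite{BDES}, semi-iterative
methods \cite{Ha} and conjugate gradients \cite{N} reach an error
$O(\omega_\nu)$ with a time, or a number of steps, of order
$(\rho/\delta)^{1/(\nu+1)}$. Nemirovsky \cite{N} showed that this order cannot be
improved for iterative methods. These results determine the error and the cost
up to constant factors. We know of no exact determination of the best error at a
given cost when noise is present. That is the subject of this paper.

A \emph{method of duration $\tau$} is any map, linear or not, that assigns an
element of $H$ to the function $s\mapsto e^{isA}f_\delta$, $|s|\le\tau$. It may
depend on $\nu$, $\rho$ and $\delta$. The solution of \eqref{ramm} at time
$\tau$, with $f_\delta$ in place of $f$, is an example. Put
\[
E_\nu(\tau)=\inf_{\text{methods of duration }\tau}\ \sup_{\cC_\nu}
\|\text{output}-y\|,
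\]
and let $\cL_\tau$ be the closed span of $\{e^{isA}f_\delta:|s|\le\tau\}$.

In Section 2 we construct a DSM that has the convergence and stability
properties of \cite[Theorems 1 and 2]{R}. It applies directly to every closed,
densely defined $A$. We compute $E_1(\tau)$ for all $\tau$ and show that this DSM
attains it. In particular, $E_1(\tau)=\sqrt{\rho\delta}$ if and only if
\[
\tau\ge K\sqrt{\rho/\delta},\qquad
K=\frac{\Gamma(1/4)^2}{4\sqrt\pi}=1.8540\ldots
\]
Section 3 gives an optimal DSM and a finite threshold for every $\nu>0$; for
$\nu\ne1$ they are not explicit. Section 4 shows that the worst-case error of
\eqref{ramm} on $\cC_1$ is at least $\sqrt{2\rho\delta}$, whatever the damping
and the time. Section 5 solves the problem with $\nu=1$ for bounded operators
and Krylov iterations.

Several of our tools are classical. The use of two multipliers for the two norm
constraints comes from optimal recovery \cite{MM}, the reflection argument from
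information-based complexity \cite{TW,N}, and the alternation argument from
approximation theory \cite{A}. Solutions that are polynomial in a spectral
parameter are a standard device of finite-gap theory \cite{No}. Discrete
pendulum maps of the type used in Section 5 appear in \cite{S}, and products of
alternating rotations are used to generate bounded polynomials in \cite{LYC}.

\section{DSM with optimal accuracy}

Let $k$ be the solution of
\begin{equation}\label{k}
k''=-k^3/2,\qquad k(0)=0,\qquad k'(0)=1 ;
\end{equation}
it is a rescaled lemniscatic sine. Since $k'^2+k^4/4=1$, the function $k$
increases from $0$ to $\sqrt2$ on an interval of length
$\int_0^{\sqrt2}(1-s^4/4)^{-1/2}ds=K$.

Choose $\ell\in(0,K]$ and $\tau>0$. Put $\alpha=\ell/\tau$ and
$b(t)=\alpha k(\ell-\alpha t)$. On $[0,\tau]$ consider the problem
\begin{equation}\label{dsm}
\begin{gathered}
\dot w=-Ap,\qquad \dot p=A^*w-b(t)u,\qquad \dot u=b(t)p,\\
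w(0)=f_\delta/b(0),\qquad p(0)=u(0)=0 .
\end{gathered}
\end{equation}
Its generator is a skew-adjoint operator plus a bounded one that is continuous
in $t$. Hence it has a unique mild solution for every $f_\delta\in H$. The
approximation to $y$ is $u(\tau)$.

\begin{theorem}\label{T1}
Let $A$ be closed and densely defined, $Ay=f$, $y\perp N$, and $\ell\in(0,K]$.
For exact data, $u(\tau)\to y$ as $\tau\to\infty$. For noisy data,
$u(\tau_\delta)\to y$ as $\delta\to0$, provided that $\tau_\delta\to\infty$ and
$\delta\tau_\delta\to0$. If $y=A^*z$, $\|z\|\le\rho$, then
\begin{equation}\label{bound}
\|u(\tau)-y\|^2\le
\frac{\rho^2\ell^2/\tau^2+\delta^2\tau^2/\ell^2}{k(\ell)^2}.
\end{equation}
For $\ell=K$ and $\tau=K\sqrt{\rho/\delta}$ this gives
$\|u(\tau)-y\|\le\sqrt{\rho\delta}$.
\end{theorem}

The next theorem says that nothing better is possible.

\begin{theorem}\label{T2}
If $\tau\ge K\sqrt{\rho/\delta}$, then $E_1(\tau)=\sqrt{\rho\delta}$.
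If $0<\tau<K\sqrt{\rho/\delta}$, then
\begin{equation}\label{E1}
E_1(\tau)^2=\min_{0<\ell\le K}
\frac{\rho^2\ell^2/\tau^2+\delta^2\tau^2/\ell^2}{k(\ell)^2}>\rho\delta .
\end{equation}
In both cases the value $E_1(\tau)$ is attained by \eqref{dsm}, run for a time
at most $\tau$, and $E_1(\tau)=\sup_{\cC_1}\dist(y,\cL_\tau)$.
\end{theorem}

The proofs rest on the following idea. For a scalar operator, \eqref{dsm} rotates
a vector in $\R^3$. Equation \eqref{k} gives this motion a second conservation
law. That law identifies one coordinate of the vector with the approximation
error and another with the propagated noise, so conservation of length bounds
both together. The bound is reached at so many points of the spectrum that no
competitor can be better at all of them.

Let $\cB_\ell$ be the set of entire functions of exponential type at most $\ell$
that are bounded on $\R$. We use two standard facts \cite{B}. First,
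$|g(\lambda)|\le e^{\ell|\im\lambda|}\sup_\R|g|$ for $g\in\cB_\ell$. Second, the
entire functions of type at most $\ell$ in $L^2(\R)$ are exactly the Fourier
transforms of functions in $L^2(-\ell,\ell)$ (the Paley--Wiener theorem). Put
\[
q_\nu(g,\lambda)=|\lambda|^{2\nu}|1-\lambda g(\lambda)|^2+|g(\lambda)|^2,
\qquad
M_\nu(\ell)=\inf_{g\in\cB_\ell}\ \sup_{\lambda\in\R}q_\nu(g,\lambda).
\]
The number $M_\nu(\ell)$ is finite: take
$1-\lambda g=\bigl(\sin(\ell\lambda/j)/(\ell\lambda/j)\bigr)^j$ with an integer
$j\ge\nu$.

\begin{lemma}\label{L1}
Let $A=A^*$, $g\in\cB_\ell$, $q_\nu(g,\cdot)\le M$ on $\R$, and
$u=\alpha^{-1}g(A/\alpha)f_\delta$. This is a method of duration $\ell/\alpha$,
with output in $\cL_{\ell/\alpha}$. If $y\perp N$, then $u\to y$ when
$\alpha\to0$ and $\delta/\alpha\to0$. On $\cC_\nu$,
\begin{equation}\label{upper}
\|u-y\|^2\le M(\alpha^{2\nu}\rho^2+\alpha^{-2}\delta^2).
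\end{equation}
\end{lemma}

\begin{proof}
The function $r=1-\lambda g$ is bounded on $\R$ and tends to zero at infinity.
Hence $g=(1-r)/\lambda\in L^2(\R)$. By the Paley--Wiener theorem, $u$ is an
integral of $e^{isA}f_\delta$ over $|s|\le\ell/\alpha$ with a scalar weight that
does not depend on $A$. Next,
\[
y-u=r(A/\alpha)y-\alpha^{-1}g(A/\alpha)(f_\delta-f).
\]
For $y\perp N$ the first term tends to zero as $\alpha\to0$, by the spectral
theorem and dominated convergence. The norm of the second is at most
$\sqrt M\,\delta/\alpha$. On $\cC_\nu$ the right side equals
$h_1(A)(\alpha^\nu z)+h_2(A)\bigl(\alpha^{-1}(f_\delta-f)\bigr)$ with
$|h_1|^2+|h_2|^2\le M$. The row operator $(h_1(A),h_2(A))$ has norm at most
$\sqrt M$, which gives \eqref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume $A=A^*$. Otherwise, use the selfadjoint operator
$(x,v)\mapsto(A^*v,Ax)$ in $H\oplus H$. Replace $y,p,u$ by $(y,0),(p,0),(u,0)$,
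and $f,f_\delta,z,w$ by $(0,f),(0,f_\delta),(0,z),(0,w)$. The hypotheses and the
system \eqref{dsm} are preserved.

Put $\kappa(t)=k(\ell-t)$. For $\lambda\in\C$ let $X=(w,p,u)$ solve the scalar
system
\begin{equation}\label{sc}
\dot w=-\lambda p,\qquad \dot p=\lambda w-\kappa u,\qquad \dot u=\kappa p,
\qquad X(0)=(1,0,0).
\end{equation}
This system reads $\dot X=(\kappa,0,\lambda)\times X$. Therefore the bilinear
scalar product of two solutions is constant, and their vector product is again a
solution. Also $\frac{d}{dt}|X|^2\le2|\im\lambda|\,|X|^2$, so
\begin{equation}\label{growth}
|X(t)|\le e^{t|\im\lambda|}.
\end{equation}
Write $X(\ell)=(W,P,U)$. These are entire functions of $\lambda$, real on $\R$,
and $g_\ell:=U/k(\ell)\in\cB_\ell$. By scaling and the spectral theorem, the
output of \eqref{dsm} is $\alpha^{-1}g_\ell(A/\alpha)f_\delta$.

Since $\ddot\kappa=-\kappa^3/2$, the vector
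\begin{equation}\label{xi}
\xi(t)=\bigl(\lambda\kappa,\ -\dot\kappa,\ \lambda^2-\kappa^2/2\bigr)
\end{equation}
satisfies the three differential equations in \eqref{sc}. Its final value is
$\xi(\ell)=(0,1,\lambda^2)$. Conservation of $\xi\cdot X$ and $X\cdot X$ gives
\[
P+\lambda^2U=\lambda k(\ell),\qquad W^2+P^2+U^2=1 .
\]
Thus $\lambda(1-\lambda g_\ell)=P/k(\ell)$, and for real $\lambda$
\begin{equation}\label{id}
q_1(g_\ell,\lambda)=\frac{1-W(\lambda)^2}{k(\ell)^2}\le\frac1{k(\ell)^2}.
\end{equation}
All the assertions now follow from Lemma \ref{L1} and $k(K)^2=2$.
\end{proof}

For Theorem \ref{T2} we need three more lemmas. The first shows that $g_\ell$ is
extremal.

\begin{lemma}\label{L2}
$M_1(\ell)=k(\ell)^{-2}$ for $0<\ell\le K$, and $M_1(\ell)=1/2$ for $\ell\ge K$.
\end{lemma}

\begin{proof}
The upper bounds follow from \eqref{id}. Since $q_1(g,1)\ge1/2$ for every $g$, it
remains to prove the lower bound for $\ell<K$. Put $V=U-\lambda^2P$.

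\emph{Step 1: a phase formula.} For $\xi,X\in\R^3$ with $m=|\xi|>0$ define
\begin{equation}\label{Z}
Z=mX-m^{-1}(\xi\cdot X)\,\xi+i\,\xi\times X .
\end{equation}
Then $\xi\cdot Z=0$ and $\xi\times Z=-imZ$. The first of these relations and the
first component of the second give
\begin{equation}\label{Z2}
(\xi_2^2+\xi_3^2)Z_2=(-\xi_1\xi_2+im\xi_3)Z_1 .
\end{equation}
Let $\lambda$ be real, and take $X$ and $\xi$ from \eqref{sc} and \eqref{xi}.
Then $m=\sqrt{1+\lambda^4}$, and $Z$ solves the same differential equations.
Because $\kappa^2<2$, we have
$\xi_2^2+\xi_3^2=1+\lambda^4-\lambda^2\kappa^2>0$. Moreover,
\[
Z_1(0)=\frac{\xi_2(0)^2+\xi_3(0)^2}{m}>0,\qquad Z_1(\ell)=mW+iV .
\]
Integrating $\dot Z_1=-\lambda Z_2$ with the help of \eqref{Z2}, we obtain
\begin{equation}\label{phase}
\begin{gathered}
mW+iV=|Z_1(\ell)|e^{-i\phi(\lambda)}\ne0,\\
\phi(\lambda)=\lambda m\int_0^\ell
\frac{\lambda^2-\kappa^2/2}{1+\lambda^4-\lambda^2\kappa^2}\,dt .
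\end{gathered}
\end{equation}
The function $\phi$ is continuous on $\R$, and
$\phi(\lambda)=\ell\lambda+O(1/|\lambda|)$ at infinity.

\emph{Step 2: the zeros of $W$.} For complex $\lambda$, system \eqref{sc} gives
\[
\lambda u(t)=\kappa(0)-\kappa(t)w(t)+\int_0^t\dot\kappa w\,ds,\qquad
W=\cos\ell\lambda+\int_0^\ell\sin(\lambda(\ell-t))\,\kappa u\,dt .
\]
Together with \eqref{growth} this yields
$W=\cos\ell\lambda+O(e^{\ell|\im\lambda|}/|\lambda|)$. On the circles
$|\lambda|=R_j=j\pi/\ell$ one has $|\cos\ell\lambda|\ge ce^{\ell|\im\lambda|}$,
with $c>0$ independent of $j$. So, for large $j$, we have
$|W|\ge\frac c2e^{\ell|\im\lambda|}$ on the circle, and by Rouch\'e's theorem $W$
has exactly $2j$ zeros inside it.

On the other hand, $\phi(\pm R_j)=\pm j\pi+o(1)$. Hence there are points
$\lambda_1<\dots<\lambda_{2j}$ in $(-R_j,R_j)$ at which $\phi$ takes the values
$(-j+\frac12)\pi,\dots,(j-\frac12)\pi$ in this order. By \eqref{phase}, $W$
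vanishes at these points and $V$ alternates in sign. They are therefore all the
zeros of $W$ in the disc. They are simple, and $W'$ alternates in sign too.

\emph{Step 3: comparison.} Suppose that $h\in\cB_\ell$ and
$q_1(h,\cdot)<k(\ell)^{-2}$ on $\R$. Replacing $h$ by
$\frac12\bigl(h(\lambda)+\overline{h(\bar\lambda)}\bigr)$, we may assume that it
is real on $\R$. With $D=h-g_\ell$,
\[
q_1(h,\lambda)-q_1(g_\ell,\lambda)=2VD/k(\ell)+(1+\lambda^4)D^2 .
\]
By \eqref{id} the left side is negative at each $\lambda_i$, so $VD<0$ there.
Thus the numbers $D(\lambda_i)/W'(\lambda_i)$ are nonzero and have one sign. The
function $\lambda^2D=\lambda(1-\lambda g_\ell)-\lambda(1-\lambda h)$ belongs to
$\cB_\ell$. The residue theorem gives
\[
\sum_{i=1}^{2j}\left|\frac{D(\lambda_i)}{W'(\lambda_i)}\right|
=\frac1{2\pi}\left|\oint_{|\lambda|=R_j}\frac DW\,d\lambda\right|=O(1/R_j).
\]
The left side is positive and nondecreasing in $j$. This is a contradiction.
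\end{proof}

The next lemma turns a lower bound for fixed functions $g$ into a single problem
that is hard for all $g$ at once.

\begin{lemma}\label{L3}
Let $\Lambda=\R$ or $[-1,1]$, and let $\chi>0$ be a probability density on
$\Lambda$. Let $\cH$ be a closed subspace of $L^2(\Lambda,\chi\,d\lambda)$ that
consists of continuous functions and has bounded point evaluations. Let $e^2$ be
the infimum of $M(\alpha^{2\nu}\rho^2+\alpha^{-2}\delta^2)$ over all $\alpha,M>0$
for which some $g\in\cH$ satisfies
\begin{equation}\label{star}
\alpha^{-2\nu}|\lambda|^{2\nu}|1-\lambda g|^2+\alpha^2|g|^2\le M
\quad\text{on }\Lambda .
\end{equation}
If $0<e'<e<\infty$, then there is a triple in $\cC_\nu$, with the spectrum of $A$
in $\Lambda$, such that $\|y-g(A)f_\delta\|\ge e'$ for all bounded $g\in\cH$.
\end{lemma}

\begin{proof}
Choose $\delta_1<\delta$ with $e\delta_1/\delta>e'$, and put
$\varepsilon^2=\delta^2-\delta_1^2$. For a finite list
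$\Pi=(\lambda_j,z_j,\eta_j)_{j\le d}$ of points of $\Lambda\times\C^2$ let
\[
J(\Pi,g)=\sum_j\bigl|\,|\lambda_j|^\nu(1-\lambda_jg(\lambda_j))z_j
-g(\lambda_j)\eta_j\bigr|^2 .
\]
Two lists can be joined after multiplying their entries $z_j,\eta_j$ by
$\sqrt\theta$ and $\sqrt{1-\theta}$, respectively. This produces the convex
combination of the two values of $J$, for all $g$ at once, and likewise of
$\sum|z_j|^2$ and of $\sum|\eta_j|^2$. Hence
\[
F_g(s_1,s_2)=\sup\Bigl\{J(\Pi,g):\ \sum|z_j|^2\le s_1,\ \sum|\eta_j|^2\le s_2\Bigr\}
\]
is concave. It is also nonnegative, nondecreasing and positively homogeneous of
degree one. We claim that
\begin{equation}\label{claim}
F_g(\rho^2,\delta_1^2)\ge(e\delta_1/\delta)^2\qquad\text{for all }g\in\cH .
\end{equation}
We may suppose that the left side is finite. A supporting plane then gives
$c_1,c_2\ge0$ such that $F_g(s_1,s_2)\le c_1s_1+c_2s_2$, with equality at
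$(\rho^2,\delta_1^2)$. Let $c_1'>c_1$ and $c_2'>c_2$. Lists with one entry show
that
\[
|\lambda|^{2\nu}|1-\lambda g|^2/c_1'+|g|^2/c_2'\le1\quad\text{on }\Lambda.
\]
Writing $c_1'=M\alpha^{2\nu}$ and $c_2'=M\alpha^{-2}$, we get \eqref{star}.
Therefore $c_1\rho^2+c_2\delta^2\ge e^2$, which implies \eqref{claim}.

We now use Fan's minimax theorem \cite{F}. It asserts
$\min_g\sup_\Pi=\sup_\Pi\min_g$ when $g$ ranges over a compact convex set, the
function is convex and lower semicontinuous in $g$, and convex combinations of
its values in $\Pi$ are realized as above. Apply it to
\[
\Phi(\Pi,g)=J(\Pi,g)+\varepsilon^2\|g\|_\cH^2,
\]
on the weakly compact ball $\varepsilon\|g\|_\cH\le e$ and the lists with
$\sum|z_j|^2\le\rho^2$, $\sum|\eta_j|^2\le\delta_1^2$. By \eqref{claim}, there is
one such list with $\Phi(\Pi,g)\ge e'^2$ on the ball. Outside the ball this
inequality is trivial.

Identify $H$ with $\C^d\oplus L^2(\Lambda,\chi\,d\lambda)$. Let $A$ be
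$\operatorname{diag}(\lambda_j)$ on the first summand and multiplication by
$\lambda$ on the second. Put
\[
z=(z_j)\oplus0,\qquad y=|A|^\nu z,\qquad
f_\delta=Ay+\bigl((\eta_j)\oplus\varepsilon\bigr),
\]
where $\varepsilon$ stands for a constant function. This triple is in $\cC_\nu$,
and $\|y-g(A)f_\delta\|^2=\Phi(\Pi,g)$.
\end{proof}

\begin{lemma}\label{L4}
For all $\nu,\rho,\delta,\tau>0$,
\begin{equation}\label{Enu}
E_\nu(\tau)^2=\sup_{\cC_\nu}\dist(y,\cL_\tau)^2
=\inf_{\alpha>0}M_\nu(\alpha\tau)\,(\alpha^{2\nu}\rho^2+\alpha^{-2}\delta^2).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{L1}, the first two quantities do not exceed the third.

In Lemma \ref{L3} take $\Lambda=\R$ and $\chi=1/(\pi(1+\lambda^2))$. Let $\cH$
consist of all entire functions of type at most $\tau$ in
$L^2(\R,\chi\,d\lambda)$. Division by $\lambda-i$ maps $\cH$ onto the direct sum
of the Paley--Wiener space and the line spanned by $1/(\lambda-i)$. So $\cH$ is
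closed and has bounded point evaluations. The substitution
$g\mapsto\alpha g(\alpha\,\cdot)$ shows that $e^2$ is the third quantity in
\eqref{Enu}. Since $\cH$ contains $e^{is\lambda}$ for $|s|\le\tau$, we get
$\sup\dist(y,\cL_\tau)\ge e$.

Finally, take any triple in $\cC_\nu$. Let $S$ equal $I$ on $\cL_\tau$ and $-I$
on $\cL_\tau^\perp$. Then $(SAS,Sy,f_\delta)\in\cC_\nu$, and
$e^{isSAS}f_\delta=e^{isA}f_\delta$ for $|s|\le\tau$. A method of duration $\tau$
has the same output for both triples, while $\|y-Sy\|=2\dist(y,\cL_\tau)$. Hence
$E_\nu(\tau)\ge\dist(y,\cL_\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $\ell=\alpha\tau$ in \eqref{Enu} and use Lemma \ref{L2}. The factor
$M_1(\ell)$ is at least $1/2$, with equality exactly for $\ell\ge K$. The other
factor is at least $2\rho\delta$, with equality exactly at
$\ell_*=\tau\sqrt{\delta/\rho}$, and it increases for $\ell>\ell_*$.

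If $\ell_*\ge K$, the infimum is $\rho\delta$. If $\ell_*<K$, the values $\ell>K$
can be discarded. The product is continuous on $(0,K]$ and tends to infinity at
$0$, so its minimum is attained. It exceeds $\rho\delta$ because the two
equalities cannot hold together. In both cases \eqref{dsm} attains the value, by
Theorem \ref{T1}.
\end{proof}

\begin{remark}
The last assertion of Theorem \ref{T2} covers every method with output in
$\cL_\tau$, even if its coefficients are chosen with full knowledge of $A$ and
$y$. An example is the flow $\ddot u+c(t)\dot u+A^2u=Af_\delta$ with zero Cauchy
data and an integrable scalar $c$. Its output lies in $\cL_\tau$, as one sees by
iterating the equation
$\dot u(t)=\sin(tA)f_\delta-\int_0^t\cos((t-s)A)\,c(s)\dot u(s)\,ds$.
The operators used for the lower bound are unbounded. Bounded operators are
treated in Section 5.
\end{remark}

\section{Second version of the DSM: arbitrary smoothness}

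Let $A=A^*$, and let $\beta\in L^2(0,\tau)$ be real. Consider the two problems
\begin{equation}\label{dsm2}
\dot u_\pm=\pm iAu_\pm\mp i\beta(\tau-t)f_\delta,\qquad u_\pm(0)=0,
\end{equation}
with output $u=\frac12\bigl(u_+(\tau)+u_-(\tau)\bigr)$. In comparison with
\eqref{ramm}, the damping is replaced by a variable source amplitude, and the
results for $(A,f_\delta)$ and $(-A,-f_\delta)$ are averaged.

\begin{theorem}\label{T3}
Let $\nu>0$. For all $\tau,\rho,\delta>0$ there is $\beta$ such that the
worst-case error of \eqref{dsm2} on $\cC_\nu$ equals $E_\nu(\tau)$. There is a
constant $K_\nu\in(0,\infty)$, depending only on $\nu$, such that
\[
E_\nu(\tau)=\omega_\nu\quad\text{if and only if}\quad
\tau\ge K_\nu(\rho/\delta)^{1/(\nu+1)} .
\]
\end{theorem}

\begin{proof}
Put $h(\lambda)=|\lambda|^{2\nu}/(1+|\lambda|^{2\nu+2})$. Completing the square,
we get
\begin{equation}\label{sq}
q_\nu(g,\lambda)=h(\lambda)+(1+|\lambda|^{2\nu+2})\,|g(\lambda)-\lambda h(\lambda)|^2 .
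\end{equation}
The maximum of $h$ is $\gamma=\nu^{\nu/(\nu+1)}/(1+\nu)$. It is attained only at
$\pm\lambda_0$, where $\lambda_0^{2\nu+2}=\nu$, and $h''(\lambda_0)<0$. In
particular $M_\nu\ge\gamma$.

Take a minimizing sequence of pairs $(\alpha_j,g_j)$ for the last expression in
\eqref{Enu}, with $g_j\in\cB_{\alpha_j\tau}$. Since $M_\nu\ge\gamma$, the
$\alpha_j$ stay in a compact subset of $(0,\infty)$ and the $g_j$ are uniformly
bounded on $\R$. By Montel's theorem the infimum is attained at a pair
$(\alpha,g)$. Averaging $g$ with $\overline{g(\bar\lambda)}$, and then with
$-g(-\lambda)$, does not increase $\sup q_\nu$. So we may take $g$ odd and real
on $\R$. As in Lemma \ref{L1}, $g\in L^2(\R)$, and hence
\[
\alpha^{-1}g(\lambda/\alpha)=\int_0^\tau\beta(s)\sin(\lambda s)\,ds
\]
for a real $\beta\in L^2(0,\tau)$. The output of \eqref{dsm2} is
$\int_0^\tau\beta(s)\sin(sA)f_\delta\,ds$. The first assertion now follows from
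Lemma \ref{L1}.

The function $\alpha^{2\nu}\rho^2+\alpha^{-2}\delta^2$ has the unique minimizer
$\alpha_*=(\delta^2/(\nu\rho^2))^{1/(2\nu+2)}$, and its minimum is
$\omega_\nu^2/\gamma$. Since the infimum in \eqref{Enu} is attained,
$E_\nu(\tau)=\omega_\nu$ if and only if $M_\nu(\alpha_*\tau)=\gamma$.

Suppose that $M_\nu(\ell)=\gamma$ for some $\ell$. By monotonicity and Montel's
theorem, all such $\ell$ form a half-line $[\ell_\nu,\infty)$. Here $\ell_\nu>0$,
because a bounded function of type zero is constant, and $q_\nu$ is unbounded for
constant $g$. Then $K_\nu=\nu^{1/(2\nu+2)}\ell_\nu$ has the required property. It
remains to find $g$ of finite type with $q_\nu(g,\cdot)\le\gamma$.

Let $r_0=1-\lambda^2h=1/(1+|\lambda|^{2\nu+2})$. For a small $\varepsilon>0$
choose an even $\tilde r\in C_c^\infty(\R)$, equal to $1$ near $0$, such that
\[
r_0\le\tilde r\le1\ \ (|\lambda|\le\varepsilon),\qquad
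\tilde r=r_0\ \ (\varepsilon\le|\lambda|\le1/\varepsilon),\qquad
0\le\tilde r\le r_0\ \ (|\lambda|\ge1/\varepsilon).
\]
Put $\tilde g=(1-\tilde r)/\lambda$. On the three sets, respectively,
$q_\nu(\tilde g,\cdot)$ is at most $\varepsilon^{2\nu}+\varepsilon^{4\nu+2}$,
equals $h$, and is at most $2\varepsilon^2$. Fix $\varepsilon$ so that
$\varepsilon<\lambda_0<1/\varepsilon$ and the two bounds are less than $\gamma$.

There are real even Schwartz functions $r_j$, with compactly supported Fourier
transforms, that tend to $\tilde r$ in the Schwartz topology. By adding small
multiples of two fixed functions of the same kind, we arrange that $r_j(0)=1$ and
$r_j(\lambda_0)=\tilde r(\lambda_0)$. Put $g_j=(1-r_j)/\lambda$. Then
$g_j-\tilde g$ tends to zero in the Schwartz topology and vanishes at
$\pm\lambda_0$. On a small fixed neighborhood of $\pm\lambda_0$, formula
\eqref{sq} gives
\[
q_\nu(g_j,\lambda)\le\gamma-(c-o(1))(|\lambda|-\lambda_0)^2,\qquad c>0 .
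\]
Outside this neighborhood, $q_\nu(g_j,\cdot)$ converges uniformly to
$q_\nu(\tilde g,\cdot)$, whose supremum there is less than $\gamma$. So
$q_\nu(g_j,\cdot)\le\gamma$ on $\R$ for large $j$.
\end{proof}

\begin{remark}
Theorem \ref{T2} gives $K_1=K$. We have no closed formula for the other
constants $K_\nu$.
\end{remark}

\section{Damping alone does not yield the optimal accuracy}

For any locally integrable scalar function $a(t)$, the solution of \eqref{ramm}
with data $f_\delta$ is
\[
u(t)=-i\int_0^te^{-\int_s^ta}\,e^{i(t-s)A}f_\delta\,ds .
\]
It lies in the closed span $\cL_+$ of $\{e^{isA}f_\delta:s\ge0\}$, and so does its
limit as $t\to\infty$, if there is one. The following bound therefore holds for
every damping and every stopping rule.

\begin{theorem}\label{T4}
$\sup_{\cC_1}\dist(y,\cL_+)\ge\sqrt{2\rho\delta}$.
\end{theorem}

\begin{proof}
We use the extremal function of the Hardy--Littlewood inequality
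\cite[Theorem 259]{HLP}. Let $z\ne0$ be a real solution of $z''+z'+z=0$ with
$z(0)+z'(0)=0$. Expanding $\int_0^\infty(z''+z'+z)^2dx=0$ and integrating by
parts, we find
\[
\|z'\|^2=\|z\|^2+\|z''\|^2\ge2\|z\|\,\|z''\|\quad\text{in }L^2(0,\infty).
\]
Let $0<\rho_1<\rho$. After a reflection, a dilation and multiplication by a
constant, we have a smooth $z$ whose norms on $(-\infty,0)$ satisfy
$\|z\|=\rho_1$, $\|z''\|=\delta$ and $\|z'\|^2\ge2\rho_1\delta$. Cut $z$ off
smoothly on a short interval to the right of $0$, so that
$\|z\|_{L^2(\R)}\le\rho$.

In $H=L^2(\R)$ take $A=i\,d/dx$ and $y=Az$. Let $f_\delta=Ay$ for $x>0$ and
$f_\delta=0$ for $x<0$. This triple is in $\cC_1$. The operator $e^{isA}$ is
translation to the right by $s$, so all elements of $\cL_+$ vanish for $x<0$.
Hence $\dist(y,\cL_+)^2\ge2\rho_1\delta$. Now let $\rho_1\to\rho$.
\end{proof}

\section{Optimal iterative processes for equation \eqref{eq}}

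In this section $\|A\|\le1$, and $A$ need not be selfadjoint. For $n\ge1$ let
$\cL^n$ be the span of $(A^*A)^jA^*f_\delta$, $0\le j<n$. It contains the $n$th
iterates, started from zero, of the Landweber, semi-iterative and conjugate
gradient methods for the normal equation. Put
\[
e_n=\sup\{\dist(y,\cL^n):\ \|A\|\le1,\ y=A^*z,\ \|z\|\le\rho,\
\|Ay-f_\delta\|\le\delta\}.
\]
For $\mu>0$ define $\sigma_0=\psi_0=0$ and
\begin{equation}\label{rec}
\sigma_j=\sigma_{j-1}+2\mu\cos\psi_{j-1},\qquad \theta_j=2\arctan\sigma_j,\qquad
\psi_j=\psi_{j-1}+\theta_j .
\end{equation}
Put $k_j=\sigma_j+\mu\cos\psi_j$. Let $\mu_n$ be the least $\mu>0$ for which
$\max_{j\le n}\psi_j=\pi/2$. Since $\psi_1=2\arctan2\mu$, it exists and
$\mu_n\le1/2$. For $0<\mu\le\mu_n$ induction gives
$0<\sigma_1\le\dots\le\sigma_n$ and $0<\psi_1<\dots<\psi_n\le\pi/2$. The last
inequality is an equality only for $\mu=\mu_n$.

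Start from $w_0=f_\delta/k_n$, $p_0=A^*w_0$, $u_0=0$. For $j=1,\dots,n$ put
$\theta=\theta_{n+1-j}$ and
\begin{equation}\label{it}
\begin{aligned}
u_j&=p_{j-1}\sin\theta+u_{j-1}\cos\theta,&
v_j&=p_{j-1}\cos\theta-u_{j-1}\sin\theta+A^*w_{j-1},\\
w_j&=w_{j-1}-2Av_j,& p_j&=v_j+A^*w_j .
\end{aligned}
\end{equation}
Each step needs one new application of $A$ and one of $A^*$, and $u_n\in\cL^n$.

\begin{theorem}\label{T5}
Let $\|A\|\le1$, $y=A^*z$, $\|z\|\le\rho$ and $0<\mu\le\mu_n$. Then
$\|u_n-y\|^2\le(\mu^2\rho^2+\delta^2)/k_n(\mu)^2$. If $0<\delta/\rho\le\mu_n$, then
\begin{equation}\label{en}
e_n^2=\min_{0<\mu\le\mu_n}\frac{\mu^2\rho^2+\delta^2}{k_n(\mu)^2}.
\end{equation}
For $\rho,\delta>0$, the inequality $e_n\le\sqrt{\rho\delta}$ holds if and only if
$\delta/\rho\ge\mu_n$. Moreover, $2n\sqrt{\mu_n}\to K$ as $n\to\infty$.
\end{theorem}

Thus the least number of iterations that guarantees the error $\sqrt{\rho\delta}$
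is $(K/2+o(1))\sqrt{\rho/\delta}$ as $\delta/\rho\to0$.

\begin{proof}[Proof of Theorem \ref{T5}]
\emph{Step 1: the upper bound.} As in Theorem \ref{T1}, we may assume $A=A^*$.
Run \eqref{it} with a scalar $\lambda\in[-1,1]$ in place of $A$ and with $w_0=1$.
Put $c=\sqrt{1-\lambda^2}$ and $X_j=(cw_j,p_j,u_j)$. Let
\[
R(x_1,x_2,x_3)=(cx_1-\lambda x_2,\ \lambda x_1+cx_2,\ x_3),
\]
and let $G_j$ rotate $(x_2,x_3)$ counterclockwise through $\theta_j$. Then
$X_0=R(1,0,0)$ and $X_j=R^2G_{n+1-j}X_{j-1}$. So $X_n$ is the image of $(1,0,0)$
under the rotation
\begin{equation}\label{prod}
R^2G_1R^2G_2\cdots R^2G_nR .
\end{equation}
Put $\xi^{(j)}=(\lambda k_j,\ c\mu\cos\psi_j,\ \lambda^2-\mu\sin\psi_j)$. By
\eqref{rec},
\begin{align*}
R\xi^{(j)}&=(\lambda c\sigma_j,\ \mu\cos\psi_j+\lambda^2\sigma_j,\
\lambda^2-\mu\sin\psi_j),\\
R^{-1}\xi^{(j-1)}&=(\lambda c\sigma_j,\ \mu\cos\psi_{j-1}-\lambda^2\sigma_j,\
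\lambda^2-\mu\sin\psi_{j-1}).
\end{align*}
The rotation through $\theta_j$ sends $(\sigma_j,1)$ to $(-\sigma_j,1)$, and
$(\cos\psi_j,-\sin\psi_j)$ to $(\cos\psi_{j-1},-\sin\psi_{j-1})$. Hence
$RG_jR\xi^{(j)}=\xi^{(j-1)}$. It follows that \eqref{prod} maps $\xi^{(n)}$ to
$R\xi^{(0)}=(0,\mu,\lambda^2)$. Since scalar products are preserved,
\begin{gather}
\mu p_n+\lambda^2u_n=\lambda k_n,\qquad c^2w_n^2+p_n^2+u_n^2=1,\notag\\
k_n^2=\mu^2\cos^2\psi_n+2\mu\sin\psi_n\le2\mu .\label{kn}
\end{gather}
Equality holds in \eqref{kn} only for $\mu=\mu_n$. Put
$Q_\mu(h,\lambda)=\mu^{-2}\lambda^2|1-\lambda h(\lambda)|^2+|h(\lambda)|^2$. The
odd polynomial $g=u_n/k_n$ has degree at most $2n-1$ and satisfies
\begin{equation}\label{Q}
Q_\mu(g,\lambda)=(1-c^2w_n^2)/k_n^2 .
\end{equation}
The output of \eqref{it} is $g(A)f_\delta$, so the error bound follows as in
Lemma \ref{L1}.

\emph{Step 2: extremality.} Let $\mu<\mu_n$. We show that no polynomial $h$ of
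degree at most $2n$ has $Q_\mu(h,\cdot)<k_n^{-2}$ on $[-1,1]$.

Let $0\le\lambda\le1$. Define $Z$ by \eqref{Z} with $\xi=\xi^{(n)}$ and
$X=(1,0,0)$, and apply the factors of \eqref{prod} one by one to $\xi$, $X$ and
$Z$. Relation \eqref{Z} persists. A factor $G_j$ leaves $Z_1$ unchanged. By
\eqref{Z2}, a factor $R$ multiplies $Z_1$ by
\[
\zeta=c+\lambda\,\frac{\xi_1\xi_2-im\xi_3}{\xi_2^2+\xi_3^2},
\]
where the current $\xi$ is $\xi^{(j)}$ with $j\le n$, or $R^{-1}\xi^{(j)}$ with
$j<n$.

We check that $\zeta$ is defined and avoids $(-\infty,0]$. If $\xi_3\ne0$, then
either $\lambda=0$ and $\zeta=1$, or $\im\zeta\ne0$. If $\xi_3=0$, then
$\lambda^2=\mu\sin\psi_j<1$. The second components of $\xi^{(j)}$ and
$R\xi^{(j)}$ are then positive. For $j<n$ the second component of
$R^{-1}\xi^{(j)}$ is $\mu(\cos\psi_j-\sigma_{j+1}\sin\psi_j)$, which is positive
because $\psi_j+\theta_{j+1}/2<\pi/2$. Thus $\xi_2>0$ and
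$\zeta=(R\xi)_2/\xi_2>0$.

Let $-\phi(\lambda)$ be the sum of the principal arguments of the $2n+1$ factors
$\zeta$. Then $\phi$ is continuous and $\phi(0)=0$. At $\lambda=1$ we have
$\xi_3>0$, so each argument lies in $(-\pi,0)$. There
$R^2=\operatorname{diag}(-1,-1,1)$, so each pair of factors contributes $-\pi$.
The first $R$ acts on a vector with $\xi_2=0$ and contributes $-\pi/2$. Hence
$\phi(1)=(n+\frac12)\pi$.

The initial value of $Z_1$ is positive. Its final value is $mcw_n+iV$, where
$V=\mu u_n-\lambda^2p_n$; this number is nonzero and has argument $-\phi$.
Consequently there are $n+1$ points in $(0,1]$ at which $cw_n=0$ and $V$
alternates in sign. Since $w_n$ is even and $V$ is odd, there are $2n+2$ such
points in $[-1,1]$.

If $h$ existed, we could take it real. With $D=h-g$,
\[
Q_\mu(h,\lambda)-Q_\mu(g,\lambda)=2VD/(\mu k_n)+(1+\lambda^4/\mu^2)D^2 .
\]
By \eqref{Q}, $VD<0$ at the $2n+2$ points. Then $D\ne0$ has at least $2n+1$
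zeros, which is impossible.

\emph{Step 3: the value of $e_n$.} Let $\delta/\rho\le\mu_n$. Apply
Lemma \ref{L3} with $\nu=1$, $\Lambda=[-1,1]$, $\chi=1/2$, and $\cH$ the
polynomials of degree at most $2n$. With $\mu=\alpha^2$ it gives
\[
e_n^2\ge\inf_{\mu>0}\ (\mu^2\rho^2+\delta^2)\,
\inf_{h\in\cH}\max_{[-1,1]}Q_\mu(h,\cdot).
\]
For $\mu<\mu_n$ the inner infimum is $k_n^{-2}$, by Steps 1 and 2. For
$\mu_n\le\mu\le1$ it is at least $1/(2\mu)$, as the point $\lambda=\sqrt\mu$
shows. For $\mu>1$ it is at least $1/(2\mu^2)$, as the point $\lambda=1$ shows.
In the last two cases the product is at least
$(\mu_n^2\rho^2+\delta^2)/(2\mu_n)$, because $\delta/\rho\le\mu_n\le1/2$. This is
the value of the quotient in \eqref{en} at $\mu_n$. By \eqref{kn} the quotient
tends to infinity as $\mu\to0$, so its minimum is attained. Together with Step 1,
this proves \eqref{en}.

We have $\mu^2\rho^2+\delta^2\ge2\mu\rho\delta$, with equality only for
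$\mu=\delta/\rho$. So \eqref{en} and \eqref{kn} give $e_n^2>\rho\delta$ when
$\delta/\rho<\mu_n$. If $\delta/\rho\ge\mu_n$, multiply equation \eqref{eq} by
$s=(\mu_n\rho/\delta)^{1/2}\le1$. This replaces $\rho$ and $\delta$ by $\rho/s$
and $s\delta$, whose ratio $s^2\delta/\rho$ is $\mu_n$, and it leaves $\cL^n$
unchanged. Step 1 with $\mu=\mu_n$ then gives the error bound $\sqrt{\rho\delta}$.

\emph{Step 4: the asymptotics.} At $\mu=\mu_n$ we have
$\pi/2=\psi_n\ge2n\arctan2\mu_n$, so $\mu_n\to0$. In the variables
$(\sigma_j/\sqrt\mu,\psi_j)$, recurrence \eqref{rec} is a consistent one-step
scheme, with step $2\sqrt\mu$, for the smooth system
\[
x'=\cos\psi,\qquad \psi'=x,\qquad x(0)=\psi(0)=0 .
\]
It therefore converges to the solution uniformly on bounded time intervals. This
solution satisfies $x^2=2\sin\psi$, so $x''=-x^3/2$ and $x=k$. Thus $\psi$ first
reaches $\pi/2$ at time $K$, with derivative $\sqrt2>0$. For $\mu=\mu_n$ the
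scheme first reaches $\pi/2$ at step $n$. Hence $2n\sqrt{\mu_n}\to K$.
\end{proof}

\end{document}
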